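# The Critical Learning Rate of Partial Model Averaging: Lower Bounds and a Separation from FedAvg

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial model averaging synchronizes one of $\tau$ parameter blocks per iteration, while FedAvg synchronizes all of them once every $\tau$ iterations. Its non-convex guarantee (Lee et al. 2022) requires $\eta L\tau\le1$. We study how far this condition can be relaxed for SGD with a constant learning rate $\eta$, on $L$-smooth objectives whose blocks may interact.

The guarantee extends to $\eta L<2\sin\frac{\pi}{4\tau-2}$, which is the exact threshold for the model discrepancy to stay proportional to the noise. Slightly higher, convergence itself fails: on some IID problems, one arbitrarily small noisy step splits the workers forever, with a probability bounded below independently of the noise. The critical value of $\eta L\tau$ is $2$ for $\tau=2$, and lies between $1.570$ and $1.594$ for all large $\tau$. FedAvg tolerates every $\eta L<2$. Consequently, for every sufficiently long run there is a problem on which partial averaging, with any constant learning rate, has $\Omega(\tau)$ times the average squared gradient norm of FedAvg.

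## 1 Introduction

Local SGD with periodic averaging, or FedAvg (McMahan et al. 2017), lets the workers drift apart for $\tau$ iterations and then merges their models. Lee et al. (2022) proposed spreading the same traffic over time by averaging a different block of parameters after each iteration. They observed a smaller peak model discrepancy and better accuracy. Related schedules are now used to train language models (Douillard et al. 2025; Tang et al. 2025).

The IID theorem of Lee et al. assumes $L^2\eta^2\tau(\tau-1)+\eta L\le1$, which is equivalent to $\eta L\tau\le1$. Analyses of FedAvg make the same assumption (Wang and Joshi 2018). For FedAvg it can be removed at the price of a larger coefficient on the noise, because every round starts with identical models. Under partial averaging the models need never coincide again. This raises the question of whether the condition can still be removed.

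We show that it cannot. When one block is averaged, the other blocks still record the disagreement, and the local gradients copy it back. Above a critical learning rate, copying outpaces averaging and the disagreement sustains itself without further noise.

**Contributions** – All results concern plain SGD with a constant learning rate, $L$-smooth non-convex objectives, $\tau\ge2$, and at least two workers.

1. We extend the convergence guarantee to $\eta L<2\sin\frac{\pi}{4\tau-2}$. Above this value the discrepancy can grow exponentially (Theorems 1 and 3).
2. We construct IID problems with arbitrarily small noise on which partial averaging fails to converge once $\eta L$ exceeds an explicit second value (Theorem 4). The two values agree for $\tau=2$ and differ by less than $1.5\%$ for large $\tau$. Using fewer blocks does not remove the effect: two evenly staggered blocks already fail at $\eta L\tau\ge5$.
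3. For sufficiently long runs, we give one problem on which partial averaging loses a factor $\Omega(\tau)$ to FedAvg for every constant learning rate (Theorem 5). The same factor separates the two worst-case errors when the noise is exponentially small in $\tau$.

## 2 Background

**Local SGD** – There are $m\ge2$ workers, and the goal is to minimize $F=\frac1m\sum_iF_i$. Worker $i$ holds the model $\mathbf x_k^i$ at iteration $k$ and computes a stochastic gradient $\mathbf g_k^i$ of $F_i$ there. All workers start at $\mathbf u_0$, and $\mathbf u_k=\frac1m\sum_i\mathbf x_k^i$ is the averaged model. As in Lee et al., the error is
$$G_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\mathbf u_k)\|^2 .$$

**Model Discrepancy** – We measure disagreement by $D_k=\frac1m\sum_i\mathbb E\|\mathbf x_k^i-\mathbf u_k\|^2$.

## 3 Averaging Framework

Split the parameters into $\tau$ blocks of equal size. For a divisor $P$ of $\tau$, merge the blocks into $P$ equal groups.

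> **Algorithm 1: Local SGD with $P$ staggered groups.** For $k=1,2,\dots$:
> 1. Each worker sets $\mathbf x_k^i=\mathbf x_{k-1}^i-\eta\,\mathbf g_{k-1}^i$.
> 2. If $k\equiv j\tau/P\pmod\tau$ for some $j\in\{1,\dots,P\}$, group $j$ of each local model is replaced by its average over the workers.

The case $P=1$ is FedAvg, and $P=\tau$ is the method of Lee et al. Every $P$ sends the same number of parameters per $\tau$ iterations.

## 4 Convergence Analysis

### 4.1 Preliminaries

**Notations** – Write $\alpha=\eta L$. Define $\alpha_-$ and $\alpha_+\in(0,1]$ by
$$\alpha_-=2\sin\frac{\pi}{4\tau-2},\qquad \frac1\tau\sum_{n=0}^{\tau-1}(1-\alpha_+)^n=\frac12 .$$
The average on the right decreases strictly from $1$ to $1/\tau$ on $[0,1]$, so $\alpha_+$ is unique. Bernoulli's inequality gives $\alpha_+\ge1/(\tau-1)$. As $\tau\to\infty$, we have $\tau\alpha_-\to\pi/2$, and $\tau\alpha_+$ tends to the positive root $1.5936\ldots$ of $c=2(1-e^{-c})$. Proofs are in the Appendix.

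**Assumptions** –

1. *Smoothness:* each $\nabla F_i$ is $L$-Lipschitz, and $F(\mathbf u_0)-\inf F\le\Delta$.
2. *Noise:* given the past, the $\mathbf g_k^i$ are independent and unbiased, with variance at most $\sigma^2$.
3. *Dissimilarity:* $\frac1m\sum_i\|\nabla F_i-\nabla F\|^2\le\kappa^2$ everywhere.

A problem is *IID* if all workers sample from the same distribution, so that $\kappa=0$.

Assumption 1 is weaker than the property used by Lee et al. Their proof applies $\|\nabla_jF(\mathbf u)-\nabla_jF(\mathbf x)\|\le L_j\|\mathbf u_j-\mathbf x_j\|$ to points that differ in all blocks. That inequality forces $F$ to be a sum of functions of single blocks, in which case each block runs its own FedAvg. We allow the blocks to interact, as the layers of a network do, and our lower bounds rely on this.

**Critical Learning Rate** – Fix $\tau$, $P$ and $m$. Call $\alpha$ *admissible* if there is a finite $C$ such that
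$$G_K\le C\left(\frac{L\Delta}{K}+\sigma^2\right)$$
for all $K$ and all IID problems, when $\eta=\alpha/L$. The constant may depend on $\alpha,\tau,P,m$ in any way. An $L$-smooth function is also smooth with any larger constant, so the admissible values form an interval. Its supremum is $\alpha_{\rm crit}$. The function $Lx^2/2$ shows that $\alpha_{\rm crit}\le2$.

### 4.2 Upper Bounds

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\rho=\alpha/\alpha_-<1$. Put $N=\eta(\sigma\sqrt{\tau-1}+\kappa/\alpha_-)$. For every $P$ and $K$,*
$$G_K\le\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{m}+\frac{L^2N^2}{1-\rho^2},\qquad \frac1K\sum_{k<K}D_k\le\frac{N^2}{(1-\rho)^2}.$$
*The same holds for any deterministic schedule that averages each parameter at least once in every $\tau$ consecutive iterations.*

**Remark 1.** For IID data this is the bound of Lee et al. with $L_j=L$, except for the factor $1/(1-\rho^2)$. Since $\alpha_-\ge3/(2\tau)$, that factor is at most $9/5$ in their range $\alpha\le1/\tau$.

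For comparison, we record an elementary bound for FedAvg.

**Theorem 2.** *Let Assumptions 1–3 hold. If $P=1$ and $\alpha<2$, then*
$$G_K\le\frac{4\Delta}{(2-\alpha)\eta K}+\frac{20\,e^{2\alpha\tau}(\sigma+\kappa)^2}{(2-\alpha)^2}.$$
*In particular, FedAvg has $\alpha_{\rm crit}=2$ for every $\tau$.*

### 4.3 Lower Bounds for IID Data

The threshold $\alpha_-$ is exact for the discrepancy.

**Theorem 3.** *Let $P=\tau$, $\alpha>\alpha_-$ and $1<\Lambda<1+\alpha-\alpha_-$. For every $K$ and $L,\Delta>0$, there are $\sigma>0$ and an IID problem with additive noise, satisfying Assumptions 1–2, such that*
$$D_k\ge\left(1-\frac1m\right)\eta^2\sigma^2\Lambda^{2(k-1)}\qquad(1\le k\le K).$$

Our main result shows that above $\alpha_+$ the damage can be permanent, with a size that does not depend on the noise.

**Theorem 4.** *Consider either of the following cases.*

- *(a) $P=\tau$ and $I=\{\alpha\}$, for some $\alpha>\alpha_+$.*
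- *(b) $P\ge2$ and $I=[5/\tau,2]$.*

*There is $c>0$, depending only on $\tau$ and $\alpha$ in case (a) and absolute in case (b), with the following property. For all $m\ge2$ and $L,\Delta,\sigma>0$, there is an IID problem satisfying Assumptions 1–2, with $L$-smooth sample losses, such that for every $\eta$ with $\eta L\in I$:*

1. *With probability at least $c$, Algorithm 1 satisfies*
$$\|\nabla F(\mathbf u_k)\|^2\ge cL\Delta\quad\text{and}\quad\max_{i,i'}\|\mathbf x_k^i-\mathbf x_k^{i'}\|^2\ge\frac{c\Delta}{L}$$
*for all $k\ge k_0:=c^{-1}\tau^2\ln(\tau+L\Delta/\sigma^2)$.*
2. *FedAvg with the same $\eta$ and $\tau$ satisfies $\nabla F(\mathbf u_k)\to0$ for every outcome of the sampling.*

*In case (b), one problem serves all $P\ge2$.*

**Remark 2.** (mechanism) The objective has two wells, and the averaged model sits between them. A block that was averaged $n$ iterations ago has recovered a fraction $1-(1-\alpha)^n$ of the way to its worker's well. The worker stays in that well if the mean of these fractions exceeds $1/2$. This is the equation defining $\alpha_+$. The wells start at the scale of the noise, and a slow coordinate moves them apart. Only the first gradient is noisy.

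**Remark 3.** (critical value) Letting $K\to\infty$ and then $\sigma\to0$ in Theorem 4 rules out admissibility. Hence $\alpha_-\le\alpha_{\rm crit}\le\alpha_+$ for $P=\tau$. The table lists the resulting values of $\eta L\tau$.

| | $\tau=2$ | $\tau=3$ | $\tau=4$ | $\tau=8$ | $\tau\to\infty$ |
|---|---|---|---|---|---|
| Condition of Lee et al. | 1 | 1 | 1 | 1 | 1 |
| Admissible below $\tau\alpha_-$ | 2 | 1.854 | 1.780 | 1.672 | 1.571 |
| Inadmissible above $\tau\alpha_+$ | 2 | 1.902 | 1.825 | 1.707 | 1.594 |
| Critical value for FedAvg | 4 | 6 | 8 | 16 | $\infty$ |

Tuning the learning rate does not recover the loss.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $L,\Delta,\sigma>0$ and $K\ge C\tau^2\ln(\tau+L\Delta/\sigma^2)$. There is an IID problem satisfying Assumptions 1–2 on which:*

1. *For every $P\ge2$ and every constant $\eta>0$, we have $\mathbb E\|\nabla F(\mathbf u_k)\|^2\ge c\,\tau L\Delta/K$ for all $K/2\le k\le K$.*
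2. *FedAvg with $\eta=1/L$ has $G_K\le CL\Delta/K$.*

**Remark 4.** (worst-case errors) Let $\mathcal G_P=\inf_\eta\sup G_K$, where the supremum is over IID problems with parameters $L,\Delta,\sigma$. Take $K$ as in Theorem 5 and $0<\sigma^2\le e^{-2\ell}L\Delta/K$, with $1\le\ell\le\tau$. Theorem 5 and Theorem 1 at $\alpha=1/\tau$ give
$$\mathcal G_P=\Theta\!\left(\frac{\tau L\Delta}{K}\right)\qquad\text{for every }P\ge2 .$$
Theorem 2 at $\alpha=\ell/\tau$ gives $\mathcal G_1\le24\,\tau L\Delta/(\ell K)$. Thus the rate $\tau L\Delta/K$, obtained from Lee et al. at their largest learning rate, is optimal for partial averaging in this regime, and FedAvg improves on it by $\Omega(\ell)$. The choice $\ell=\tau$ is possible once $K$ exceeds a constant multiple of $\tau^3$.

### 4.4 Lower Bound for Non-IID Data

Arbitrarily small heterogeneity makes the failure deterministic.

**Corollary 1.** *For every $\kappa>0$, Theorem 4 holds with the IID problem replaced by one that has exact gradients and satisfies Assumptions 1 and 3. Conclusion 1 then holds with certainty, with $\kappa$ in place of $\sigma$ in $k_0$.*

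### 4.5 Communication Cost

Lee et al. suggest reducing the number of groups to lower latency, and leave the resulting trade-off open. For the critical learning rate, the dependence on $P$ is a jump. We have $\alpha_{\rm crit}=2$ at $P=1$, and
$$\frac{3}{2\tau}\le\alpha_{\rm crit}\le\frac5\tau\qquad\text{for every }P\ge2 .$$
Up to a constant factor, the whole loss occurs in passing from one message per round to two.

## 5 Related Work

**Partial Synchronization** – The closest work is Lee et al. (2022). Tang et al. (2025) analyze layer-wise schedules for strongly convex objectives with bounded gradients. Maziane et al. (2026) analyze random coordinate masks for non-convex objectives. They assume bounded second moments and $\eta\le1/(8LH)$, where $H$ is the largest number of local steps per round. These are sufficient conditions. We know of no earlier necessary condition of order $1/(L\tau)$ for partial averaging.

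**Lower Bounds and Large Learning Rates** – Glasgow, Yuan, and Ma (2022) and Patel et al. (2026) prove lower bounds for full averaging on convex problems. Patel (2025, Appendix D.5.3) gives conditions under which the discrepancy of full averaging stays bounded at learning rates of order $1/L$. For decentralized gradient methods, Hong et al. (2020) give divergence examples whose local objectives differ and lack Lipschitz gradients. Our IID examples have one smooth objective and a common starting point.

**Origins of the Techniques** – Our descent argument is the standard one (Wang and Joshi 2018). The discrete Wirtinger inequality is due to Fan, Taussky, and Todd (1955). Using Wirtinger's inequality to control an error that is periodically reset is an idea from sampled-data control (Liu and Fridman 2012). That weakly coupled bistable systems can remain in different states is classical (Keener 1987). Our construction reaches such a state from a common starting point, amplifies it, and makes its average non-stationary.

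## 6 Conclusion

For large $\tau$, the learning-rate condition of partial model averaging can be relaxed by a factor of $1.57$ on smooth non-convex objectives, and cannot be relaxed by a factor of $1.60$. FedAvg has no corresponding barrier.

For $\tau\ge3$ we have not located $\alpha_{\rm crit}$ within $[\alpha_-,\alpha_+]$. Our lower bounds are worst-case statements with designed noise, so they do not conflict with the experiments of Lee et al. They also assume a constant learning rate. Setting the learning rate to zero for $\tau$ iterations, for example, clears the discrepancy.

## References

Douillard, A.; et al. 2025. Streaming DiLoCo with overlapping communication: Towards a distributed free lunch. arXiv:2501.18512.

Fan, K.; Taussky, O.; and Todd, J. 1955. Discrete analogs of inequalities of Wirtinger. *Monatshefte für Mathematik* 59: 73–90.

Glasgow, M.; Yuan, H.; and Ma, T. 2022. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*. arXiv:2111.03741.

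Hong, M.; Zeng, S.; Zhang, J.; and Sun, H. 2020. On the divergence of decentralized non-convex optimization. arXiv:2006.11662.

Keener, J. P. 1987. Propagation and its failure in coupled systems of discrete excitable cells. *SIAM Journal on Applied Mathematics* 47: 556–572.

Lee, S.; Sahu, A. K.; He, C.; and Avestimehr, S. 2022. Partial model averaging in federated learning: Performance guarantees and benefits. arXiv:2201.03789.

Liu, K.; and Fridman, E. 2012. Wirtinger's inequality and Lyapunov-based sampled-data stabilization. *Automatica* 48: 102–108.

Maziane, Y.; Mahran, A.; Maranjyan, A.; and Richtárik, P. 2026. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866.

McMahan, B.; et al. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

Patel, K. K. 2025. What makes local updates effective: The role of data heterogeneity and smoothness. arXiv:2507.00195.

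Patel, K. K.; Islamov, R.; Stich, S. U.; Lucchi, A.; Gorbunov, E.; and Wang, L. 2026. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

Tang, Z.; et al. 2025. DreamDDP: Accelerating data parallel distributed LLM training with layer-wise scheduled partial synchronization. arXiv:2502.11058.

Wang, J.; and Joshi, G. 2018. Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms. arXiv:1808.07576.

## Appendix A: Upper Bounds and Model Discrepancy

### Preliminaries

**Wirtinger's Inequality** – (Fan, Taussky, and Todd 1955) For real numbers $p_0=0,p_1,\dots,p_n$,
$$\sum_{l=1}^n(p_l-p_{l-1})^2\ge4\sin^2\!\Big(\frac{\pi}{4n+2}\Big)\sum_{l=1}^np_l^2,\tag{1}$$
with equality for $p_l=\sin\frac{l\pi}{2n+1}$.

**Gradient Decomposition** – A bar denotes the average over workers. Write
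$$\mathbf g_k^i=\nabla F(\mathbf u_k)+\mathbf w_k^i+\mathbf h_k^i+\mathbf e_k^i,$$
where $\mathbf w_k^i=\nabla F_i(\mathbf x_k^i)-\nabla F_i(\mathbf u_k)$, $\mathbf h_k^i=\nabla F_i(\mathbf u_k)-\nabla F(\mathbf u_k)$, and $\mathbf e_k^i$ is the noise. Put $\boldsymbol\delta_k^i=\mathbf x_k^i-\mathbf u_k$, so that $\|\mathbf w_k^i\|\le L\|\boldsymbol\delta_k^i\|$. For such arrays define the norm
$$\|\mathbf w\|_*^2=\frac1{mK}\sum_{k<K}\sum_i\mathbb E\|\mathbf w_k^i\|^2 .$$
All these norms are finite by Assumptions 1–2.

Averaging preserves $\mathbf u_k$. With $\mathbf a=\nabla F(\mathbf u_k)$, smoothness therefore gives, conditionally on the past,
$$\mathbb EF(\mathbf u_{k+1})\le F(\mathbf u_k)-\eta\langle\mathbf a,\mathbf a+\bar{\mathbf w}_k\rangle+\frac{\eta\alpha}2\Big(\|\mathbf a+\bar{\mathbf w}_k\|^2+\frac{\sigma^2}m\Big).\tag{2}$$

### Proof of Theorem 1

For each coordinate, let $k'\le k$ be its latest averaging time, counting time $0$ as one. Then $k-k'\le\tau-1$. Define, coordinate by coordinate, $(T\mathbf w)_k=\sum_{l=k'}^{k-1}\mathbf w_l$. The update rule gives
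$$\boldsymbol\delta=-\eta\,T(\mathbf w-\bar{\mathbf w}+\mathbf h+\mathbf e-\bar{\mathbf e}).$$

Applying (1) between consecutive averaging times shows that $T$ has norm at most $1/\alpha_-$. The noise terms are martingale differences, and each enters at most $\tau-1$ of the sums. Hence $\|T(\mathbf e-\bar{\mathbf e})\|_*^2\le(\tau-1)\sigma^2$. With $W=\|\mathbf w-\bar{\mathbf w}\|_*$, we obtain
$$L\|\boldsymbol\delta\|_*\le\rho W+LN,\qquad W^2+\|\bar{\mathbf w}\|_*^2\le L^2\|\boldsymbol\delta\|_*^2 .$$
These imply $\|\boldsymbol\delta\|_*\le N/(1-\rho)$. By Cauchy–Schwarz they also imply
$$\|\bar{\mathbf w}\|_*^2\le(\rho W+LN)^2-W^2\le\frac{L^2N^2}{1-\rho^2}.$$

Since $\alpha<\alpha_-\le1$, the right side of (2) is at most
$$F(\mathbf u_k)-\frac\eta2\|\mathbf a\|^2+\frac\eta2\|\bar{\mathbf w}_k\|^2+\frac{\eta\alpha\sigma^2}{2m}.$$
Summing over $k<K$ proves the bound on $G_K$. ∎

### Proof of Theorem 2

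Minkowski's inequality gives $\sqrt{D_{k+1}}\le(1+\alpha)\sqrt{D_k}+\eta(\sigma+\kappa)$. Also, $D_k=0$ at multiples of $\tau$. Therefore $\mathbb E\|\bar{\mathbf w}_k\|^2\le L^2D_k\le e^{2\alpha\tau}(\sigma+\kappa)^2$.

Since $|\alpha-1|\le1$, Young's inequality gives
$$-\langle\mathbf a,\mathbf a+\mathbf b\rangle+\frac\alpha2\|\mathbf a+\mathbf b\|^2\le-\frac{2-\alpha}4\|\mathbf a\|^2+\frac3{2-\alpha}\|\mathbf b\|^2 .$$
Insert this in (2) with $\mathbf b=\bar{\mathbf w}_k$, sum over $k$, and use $\alpha\sigma^2/(2m)\le2\sigma^2/(2-\alpha)$. ∎

### Proof of Theorem 3

In all our constructions, $x\in\mathbb R^\tau$ has its $j$th coordinate in block $j$. Further coordinates are placed in any blocks, and unused coordinates are added to equalize the block sizes.

**A Growing Profile** – Let $n=(k-j)\bmod\tau$. Define $p_k,\tilde p_k\in\mathbb R^\tau$ by
$$(p_k)_j=c_\tau\sin\frac{n\pi}{2\tau-1},\qquad(\tilde p_k)_j=c_\tau\sin\frac{(n+1)\pi}{2\tau-1},$$
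where $c_\tau$ makes $\|p_k\|=1$. The two entries agree when $n=\tau-1$, so the equality case of (1) gives $\|\tilde p_k-p_k\|=\alpha_-$.

Let $Z_k$ set coordinate $j\equiv k$ to zero. Then $Z_kp_k=p_k$ and $Z_{k+1}\tilde p_k=p_{k+1}$. The vector
$$d_k=\tilde p_k-p_k+(\Lambda-1)p_{k+1}$$
has norm at most $\alpha_-+\Lambda-1<\alpha$. A multiple of a reflection gives a symmetric matrix $H_k$ with $-\eta H_kp_k=d_k$ and $\|H_k\|=\|d_k\|/\eta<L$. Thus
$$Z_{k+1}(I-\eta H_k)p_k=\Lambda p_{k+1}.\tag{3}$$

**The Objective** – For any $\epsilon>0$ there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1/3,\infty)$, and satisfies $|t\chi'|+|t^2\chi''|\le\epsilon$. A sufficiently stretched smooth step in the variable $\ln t$ has these properties. Let $V$ be $L$-smooth and bounded below, with $V'=-1/\eta$ on $(-\infty,K+1]$. Put
$$F(x,y)=V(y)+\frac12\sum_{k=1}^K\chi\big(\|(x,y-k)\|\big)\,x^\top H_kx .$$
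The summands have disjoint supports, on which $V$ is affine. Their Hessians have norm at most $(1+O(\epsilon))\|H_k\|$. So $F$ is bounded below, and it is $L$-smooth for small $\epsilon$.

**The Discrepancy** – Start at the origin and add the noise $\sigma\zeta_k^i(p_1,0)$, with independent uniform signs $\zeta_k^i$. If $\sigma$ is small enough, induction shows that at each time $1\le k\le K$, every worker has $y=k$ and lies where the $k$th cutoff equals $1$. Hence the $x$-deviations satisfy $\delta_1^i=-\eta\sigma(\zeta_0^i-\bar\zeta_0)p_1$ and
$$\delta_{k+1}^i=Z_{k+1}\big[(I-\eta H_k)\delta_k^i-\eta\sigma(\zeta_k^i-\bar\zeta_k)p_1\big].$$
Contributions from different times are uncorrelated. By (3), the first one alone gives the claimed bound.

Finally, replace $F$ by $R^2F(\cdot/R)$ and $\sigma$ by $R\sigma$. For small $R$ this makes the initial gap at most $\Delta$, and it preserves $L$ and $D_k/\sigma^2$. ∎

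## Appendix B: Permanent Splitting

### Preliminaries

Here $O(\cdot)$ hides absolute constants, and $\theta>0$ is at most a small absolute constant.

**Parameters** – Let $\lambda\in\{1,1/9\}$, and set
$$B=1+1/\lambda\le10,\qquad A=2000,\qquad\varepsilon=\frac{\theta}{\sqrt{2\tau A}},\qquad0<\omega\le\frac\theta{\tau^2}.$$
Let $m_+=\lfloor m/2\rfloor$. A sample $\xi$ equals $\xi_+=1-m_+/m$ with probability $m_+/m$, and equals $\xi_-=-m_+/m$ otherwise. Then $\mathbb E\xi=0$, $\ \xi_+-\xi_-=1$ and $|\xi_\pm|\in[1/3,2/3]$. Put $\xi_\circ=(\xi_++\xi_-)/2$.

**Losses** – The model is $(x,y,z)\in\mathbb R^\tau\times\mathbb R\times\mathbb R$, and it starts at $(0,0,1)$. With $v=(1,\dots,1)/\sqrt\tau$, write
$$s=\langle v,x\rangle,\qquad r=\varepsilon y,\qquad t=s-\theta r .$$
Let $\mathcal C=\{(p,p'):|p|\le\sqrt\varepsilon\,p'\}$, a convex cone, and define
$$Q=(1+\varepsilon)\operatorname{dist}^2\!\big((t-\xi_\circ r,\ \sqrt\varepsilon\,y/2),\ \mathcal C\big).$$
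The distances to the two half-planes defining $\mathcal C$ give $Q\ge(|t-\xi_\circ r|-r/2)_+^2$. Equality holds when $r\ge0$, so that
$$Q=(t-h)^2\quad\text{for }r\ge0,\qquad\text{where }h\text{ is the point of }[\xi_-r,\xi_+r]\text{ nearest to }t .$$

Let $V(r)=-r^2/2$ for $|r|\le1/2$, and $V(r)=(|r|-1)^2/2-1/4$ otherwise. Fix a smooth $\psi_0:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\psi_0(0)=1$, and let $\psi(z)=\psi_0(2\tau(z-1))$. Define
$$\Phi_0(x,y)=\frac\lambda2\|x\|^2-\frac{1+\lambda}2(t^2-Q)+A\,V(r),$$
$$\phi(x,y,z;\xi)=\Phi_0(x,y)+\frac{z^2}4-\omega\psi(z)\big(\sin y+2B\varepsilon\xi\sin s\big),\qquad\Phi=\mathbb E\,\phi(\cdot\,;\xi).$$

**Iterates** – Run Algorithm 1 on $\phi$ with a learning rate $a\in[1/\tau,2]$ such that $b:=a\lambda\le3/2$. Put
$$q=1-b,\qquad\nu=a\varepsilon^2A\in\Big[\frac{\theta^2}{2\tau^2},\frac{\theta^2}\tau\Big],\qquad r_1=a\varepsilon\omega .$$
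Note that $b/(1-|q|)\le3$. Write $X_j=\sqrt\tau\,x_j$, so that $s$ is the mean of the $X_j$. Let $\xi^i$ be the first sample of worker $i$, and let $\underline r_k=\min_ir_k^i$.

For $k\ge1$, set $c_{j,k}=1-q^n$ if $x_j$ was last averaged at time $k-n\ge1$. Set $c_{j,k}=1+q^{k-1}$ if it has not yet been averaged. We use the convention $0^0=1$. The *gain* is
$$\Gamma_k=\frac B\tau\sum_{j=1}^\tau c_{j,k}\le20 .$$

The following lemmas are proved after the theorems.

**Lemma 1.** (regularity) *The gradients of $\Phi_0$ and $\phi(\cdot\,;\xi)$ are $(1+O(\theta))$-Lipschitz. Moreover, $\Phi_0\ge-A$, $\ \Phi(0,0,1)-\inf\Phi\le A+1$, and $\|\nabla\phi(\cdot\,;\xi)-\nabla\Phi\|=O(\tau\omega)$ everywhere.*

**Lemma 2.** (growth) *For every $P\ge1$, every outcome, and all $k\ge1$:*

- *(i) $z_k^i=(1-a/2)^k$, and $\psi$ and $\psi'$ vanish there.*
- *(ii) $\underline r_k\ge\min\{(1+\nu/2)^{k-1}r_1,\ 1/2\}$, and $\underline r_l\le4\underline r_k$ for $1\le l\le k$.*
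- *(iii) $r_l^i=(1+O(\theta^2))\,\underline r_k$ for $\max\{1,k-\tau\}\le l\le k$.*
- *(iv) $|X_{j,k}^i|\le240\,\underline r_k$.*

**Lemma 3.** (splitting) *Suppose that $\Gamma_k\ge\Gamma>1$ for all $k\ge1$, that $\theta$ is small enough in terms of $\Gamma$, and that $|\bar\xi|\le\theta^2$. Then, for every $k\ge1$, we have $\|\nabla\Phi(\mathbf u_k)\|\ge\theta\underline r_k/2$, and some two local models are at distance at least $\underline r_k/2$.*

### Proof of Theorem 4 and Corollary 1

We choose $\gamma<1$ below and use the sample losses
$$f(\cdot\,;\xi)=\gamma LR^2\phi(\cdot/R\,;\xi),\qquad R^2=\frac\Delta{\gamma L(A+1)},\qquad\omega=\frac\theta{\tau^2}\min\Big\{1,\frac\sigma{\sqrt{L\Delta}}\Big\},$$
with starting point $(0,0,R)$. Learning rate $\eta$ on $f$ corresponds to $a=\gamma\eta L$ on $\phi$. By Lemma 1, if $\theta$ is small in terms of $\gamma$, the losses have smoothness constant strictly below $L$. The initial gap is at most $\Delta$, and the noise has norm $O(\theta)\sigma\le\sigma$.

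**The Gain in Case (a)** – Take $\lambda=1$. Choose $a\in(\alpha_+,\alpha)$, with $a\le1$ if $\tau\ge3$ and $a\le3/2$ if $\tau=2$. This is possible because $\alpha_+<1$ for $\tau\ge3$ and $\alpha_+=1$ for $\tau=2$. Put $\gamma=a/\alpha$.

If $\tau\ge3$, then $q\ge0$, so coordinates not yet averaged have $c_{j,k}\ge1$. Hence
$$\Gamma_k\ge2\Big(1-\frac1\tau\sum_{n<\tau}(1-a)^n\Big)>1 .$$
If $\tau=2$, then $\Gamma_1=2$ and $\Gamma_k=a>1$ for $k\ge2$.

**The Gain in Case (b)** – Take $\lambda=1/9$ and $\gamma=0.98$. Then $a\in[4.9/\tau,1.96]$ and $q\in(0,1)$. The function $g(u)=1-q^{\tau u}$ is increasing and at most $1$, and it satisfies $g(u)+g(1-u)\ge g(1)$ on $[0,1]$. The groups are averaged $\tau/P$ iterations apart, so
$$\Gamma_k\ge\frac{10}P\sum_{j=1}^{P-1}g(j/P)\ge10\cdot\frac{P-1}{2P}\,g(1)\ge\frac52\big(1-e^{-4.9/9}\big)>1.04 .$$
In this case $\theta$ is an absolute constant, and the problem does not depend on $\eta$ or $P$.

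**The Probability** – We have $\bar\xi=(M-m_+)/m$, where $M$ is binomial with mean and mode $m_+$ and variance at most $m/4$.

If $m\ge\theta^{-4}$, Chebyshev's inequality gives $\Pr(|\bar\xi|\le\theta^2)\ge3/4$. Otherwise we use $\Pr(|M-m_+|\le\sqrt m)\ge3/4$. This range contains at most $3\sqrt m$ integers, so
$$\Pr(\bar\xi=0)\ge\frac1{4\sqrt m}\ge\frac{\theta^2}4 .$$

**Final Result** – By Lemma 2(ii), $\underline r_k\ge1/2$ once $k\ge1+(4/\nu)\ln(1/r_1)$. For small enough $c$, this holds for all $k\ge k_0$. On the event $|\bar\xi|\le\theta^2$, Lemma 3 then gives
$$\|\nabla F(\mathbf u_k)\|^2\ge\frac{\gamma\theta^2L\Delta}{16(A+1)},\qquad\max_{i,i'}\|\mathbf x_k^i-\mathbf x_k^{i'}\|^2\ge\frac{R^2}{16}.$$
This is conclusion 1.

By Lemma 2(i), FedAvg is exact gradient descent on $\Phi$ from time $\tau$ on. Its learning rate times the smoothness constant is $a(1+O(\theta))<2$, and $\Phi$ is bounded below. Its gradients are therefore square summable, which gives conclusion 2.

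For Corollary 1, replace $\sigma$ by $\kappa$ in $\omega$. Give $m_+$ workers the objective $f(\cdot\,;\xi_+)$ and the others $f(\cdot\,;\xi_-)$. Then Assumption 3 holds and $\bar\xi=0$, so the same proof applies. ∎

### Proof of Theorem 5

Take the construction of case (b) with gap $\Delta/3$. It is defined even when $I$ is empty. Add two coordinates $p,p'$ and the terms $Lp^2/2+\mu p'^2/2$, where $\mu=\tau L/(10K)$. Initialize them so that each term equals $\Delta/3$.

**Partial Averaging** – There are three ranges of $\eta$.

- If $\eta L\ge2$, then $|\partial_pF|^2\ge2L\Delta/3$ at all times.
- If $\eta L\le5/\tau$, then $\eta\mu\le1/(2K)$. Hence $|\partial_{p'}F|^2\ge\mu\Delta/6$ for all $k\le K$.
- Otherwise, Theorem 4(b) gives $\mathbb E\|\nabla F(\mathbf u_k)\|^2=\Omega(L\Delta)$ for $k\ge k_0$, and $k_0\le K/2$ if $C$ is large.

Since $K\ge\tau$, each bound is $\Omega(\tau L\Delta/K)$.

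**FedAvg** – The coordinates $p,p'$ follow exact gradient descent and contribute $O(L\Delta)$ to $\sum_k\|\nabla F(\mathbf u_k)\|^2$. For the other coordinates we work with $\Phi$ at $a=0.98$.

The gradient at time $0$ is $O(1)$. By Lemma 2(i), $z$ contributes $O(1)$ afterwards, and $(x,y)$ is governed by $\Phi_0$ alone. For $1\le k\le\tau$, Lemma 2(iii)–(iv) gives $\|x\|+r=O(r_1)$, where $r_1\le1/\tau$. By the derivative formulas (4) below, $\|\nabla\Phi_0(\mathbf u_k)\|=O(1/\tau)$ at these times. Also $\Phi_0(\mathbf u_\tau)=O(1)$.

From time $\tau$ on, FedAvg is gradient descent on $\Phi_0\ge-A$, with $a$ at most the inverse of the smoothness constant. This contributes $O(1)$. Rescaling gives $KG_K=O(L\Delta)$. ∎

### Proof of Lemma 1

The function $\Phi_0$ is $C^1$ and piecewise quadratic. Take second derivatives along a unit direction $(\dot x,\dot y)$, and put $\dot s=\langle v,\dot x\rangle$. The squared distance to a convex set is convex and $2$-smooth, so
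$$0\le Q''\le2\dot s^2+O(\varepsilon),\qquad(t^2)''=2\dot s^2+O(\varepsilon).$$
The term $AV(r)$ contributes $O(\varepsilon^2)$. Hence
$$\lambda\|\dot x\|^2-(1+\lambda)\dot s^2-O(\varepsilon)\le\Phi_0''\le\lambda\|\dot x\|^2+O(\varepsilon).$$
Since $\dot s^2\le\|\dot x\|^2\le1$, this gives $|\Phi_0''|\le1+O(\theta)$. The terms containing $\psi$ have gradient $O(\tau\omega)$ and Hessian $O(\tau^2\omega)=O(\theta)$. This proves the smoothness and noise bounds.

Next, $Q\ge(|t|-|r|)_+^2$, so $t^2-Q\le2|t||r|\le2|s||r|+2r^2$. Also $V(r)\ge r^2/4-1$. Therefore
$$\Phi_0\ge\frac{s^2}{18}-2|s||r|-2r^2+A\Big(\frac{r^2}4-1\Big)\ge-A .$$
Finally, $\Phi(0,0,1)=1/4$ and $\Phi\ge-A-\omega$. ∎

### Proof of Lemma 2

Since $\nabla\Phi_0(0,0)=0$, the first local step gives
$$X_j^i=2Br_1\xi^i,\qquad r^i=r_1,\qquad z^i=1-a/2\le1-\frac1{2\tau}.$$
This leaves $z$ where $\psi$ and $\psi'$ vanish, and (i) follows by induction.

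For $r>0$ we have
$$\nabla_x\Phi_0=\lambda x-(1+\lambda)h\,v,\qquad\partial_y\Phi_0=\varepsilon\big(AV'(r)+E\big),\qquad|E|\le2|t| .\tag{4}$$
To check the bound on $E$, differentiate $t^2-Q$ in $r$ at fixed $s$. The result is $-2\theta h+2\xi_\pm(t-h)$, and $|h|+|t-h|=|t|$. Thus each later local step is
$$X_j\leftarrow qX_j+bBh,\qquad r\leftarrow r+\nu\big(\min\{r,1-r\}-E/A\big).\tag{5}$$

We prove (ii)–(iv) by induction. They hold at $k=1$. If they hold before time $k$, then $|E|/A\le2\cdot241\,r/A\le r/4$ in all steps from time $1$ to time $k$. Each such step has the following effects on $r$.

- It multiplies $r$ by a factor in $[1-2\nu,1+2\nu]$.
- The factor is at least $1+\nu/2$ if $r\le1/2$, and at least $1$ if $r\le4/5$.
- The factor is at most $1$ if $r\ge4/3$.

Averaging neither lowers the minimum over workers nor raises the maximum. Hence $r_l^i\le2$ and $\underline r_{l+1}\ge\min\{(1+\nu/2)\underline r_l,1/2\}$ up to time $k$. In particular $\underline r_k\ge\min\{\underline r_l,1/2\}\ge\underline r_l/4$, and (ii) follows.

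All the $r^i$ coincide at some time between $\max\{1,k-2\tau\}$ and $\max\{1,k-\tau\}$. From then until time $k$, they stay within factors $(1\pm2\nu)^{2\tau}=1+O(\theta^2)$ of that common value. This proves (iii).

By (ii) and (iii), $|h_l^i|\le r_l^i\le8\underline r_k$ for all $1\le l\le k$. Since $b\le3(1-|q|)$, the bound $|X_j^i|\le24B\,\underline r_k$ is preserved by (5) and by averaging up to time $k$. It holds at time $1$, which proves (iv). ∎

### Proof of Lemma 3

The mean $U_k=\frac1m\sum_iX_{j,k}^i$ does not depend on $j$, because
$$U_1=2Br_1\bar\xi,\qquad U_{k+1}=qU_k+bB\bar h_k .$$
The deviation $Y_{j,k}^i=X_{j,k}^i-U_k$ is set to zero when $x_j$ is averaged. At other times it obeys
$$Y_{j,k+1}^i=qY_{j,k}^i+bB(h_k^i-\bar h_k).$$

**Each Worker Keeps Its Side** – We show by induction that $h_k^i=\xi^ir_k^i$ for all $i$ and $k\ge1$. Suppose this holds at times $1\le l<k$.

Lemma 2(ii)–(iii) and $|\bar\xi|\le\theta^2$ give $\bar h_l=O(\theta^2)\underline r_k$ at these times, and $U_1=O(\theta^2)\underline r_k$. Since $\sum_{n\ge0}b|q|^n\le3$,
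$$U_k=O(\theta^2)\,\underline r_k.\tag{6}$$

For $\max\{1,k-\tau\}\le l<k$, Lemma 2(iii) also gives $h_l^i-\bar h_l=(\xi^i+O(\theta^2))\underline r_k$. Sum the recursion for $Y$ from the last averaging of $x_j$. If there has been none, sum it from $Y_{j,1}^i=2Br_1(\xi^i-\bar\xi)$. In both cases,
$$Y_{j,k}^i=B\big(c_{j,k}\xi^i+O(\theta^2)\big)\underline r_k .$$
Taking the mean over $j$ and using (6),
$$s_k^i=\big(\Gamma_k\xi^i+O(\theta^2)\big)\underline r_k,\qquad t_k^i=\big(\Gamma_k\xi^i+O(\theta)\big)r_k^i.\tag{7}$$

Now $|\xi^i|\ge1/3$ and $\Gamma_k\ge\Gamma>1$. For small $\theta$, the value $t_k^i$ therefore lies beyond the endpoint $\xi^ir_k^i$ of $[\xi_-r_k^i,\xi_+r_k^i]$. So $h_k^i=\xi^ir_k^i$, which completes the induction.

Because $|\bar\xi|<1/3$, both sample values occur. By (7), two workers with different first samples are at distance at least $\underline r_k/2$.

**The Averaged Model** – At $\mathbf u_k$ we have $s=U_k$ and $r=\bar r_k\ge\underline r_k$. By (6), $t=U_k-\theta\bar r_k$ lies inside $[\xi_-\bar r_k,\xi_+\bar r_k]$, so $h=t$. Equations (4) and (6), together with Lemma 2(i), give
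$$\langle v,\nabla_x\Phi(\mathbf u_k)\rangle=\lambda U_k-(1+\lambda)(U_k-\theta\bar r_k)=(1+\lambda)\theta\bar r_k-U_k\ge\frac{\theta\underline r_k}{2}.$$
∎
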